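# THE LARGEST MINIMAL COVER AND THE SUM-OF-SQUARES RANK OF THE 0/1 KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\kappa\geqslant 2$ be the largest cardinality of a minimal cover of a 0/1 knapsack set. We prove that, on this set, the slack of every valid inequality is a nonnegative combination of explicit 0/1-valued polynomials of degree at most $\kappa-1$. For $\kappa=2$ this recovers the description by *Solitary item inequalities*. In general, the theta rank lies between $\lceil\kappa/2\rceil$ and $\kappa-1$, and every value in this range occurs. Moreover, $\kappa$ is exactly the first level at which the Lasserre hierarchy gives the convex hull for all formulations of the set with nonnegative coefficients. The facets themselves are far more complicated. Every rational polyhedral cone in a nonnegative orthant is linearly isomorphic to a normal cone of a *graphic* knapsack polytope with $\kappa=3$. The largest number of facets with $n$ items and $\kappa\leqslant k$ is $((1+o(1))k)^n$ when $k\to\infty$ and $k=o(n/\log^2 n)$.

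**Key words.** 0/1 Knapsack, Minimal covers, Convex hull, Theta rank, Lasserre hierarchy, Facets

**MSC codes.** 90C10, 90C22, 90C57

## 1. Introduction

Consider items $N=\{1,\dots,n\}$ with weights $a_i$ and a capacity $b$. They define the 0/1 knapsack set $X=\{x\in\mathbb B^n:\sum_{i\in N}a_ix_i\leqslant b\}$ and the knapsack polytope $K=\mathrm{conv}(X)$. A *cover* is a set of items of total weight greater than $b$. Minimal covers have been the main source of facets of $K$ since the work of Balas [1] and Wolsey [21]. Complete descriptions of $K$ are known under special assumptions on the weights [2, 18, 20, 21]; see the survey [13].

Bhowmik and Jayaswal [3] showed that Wolsey's description of *graphic* knapsack polytopes fails as stated. Their counterexample has a minimal cover of cardinality 3. For a subclass whose minimal covers all have cardinality 2, they proved that nonnegativity and their *Solitary item inequalities* describe $K$. Knapsack sets with only such covers consist of the stable sets of a threshold graph [7]. This suggests studying the largest cardinality $\kappa$ of a minimal cover. What replaces the *Solitary item inequalities* when $\kappa>2$, and how complicated must a complete description be?

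Sums of squares give a way to measure this. The *theta rank* of $X$ is the least $d$ such that the slack of every valid inequality is, on $X$, a sum of squares of polynomials of degree at most $d$. Gouveia, Parrilo and Thomas [11] introduced it to address a question of Lovász, who asked when it is at most a given number. They settled the case of rank 1 for finite sets, and Grande and Sanyal [12] studied matroids.

For knapsack sets, the standard upper bound on the theta rank is the largest cardinality $\alpha$ of a feasible set. The decomposition theorem of Karlin, Mathieu and Nguyen [14] similarly gives exactness of the Lasserre hierarchy at level $\alpha+O(1)$. Some knapsack formulations need $n$ levels [6, 15], and the case of equal weights is studied in [16]. We always have $\kappa\leqslant\alpha+1$, but $\alpha$ can be $n-1$ when $\kappa=2$. For fixed $\kappa$, the maximal feasible sets can be listed in polynomial time [19], but this does not by itself bound the degree of a certificate.

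The results are arranged as follows. In section 2, we introduce *Solitary item polynomials* and use them to describe every knapsack polytope in degree $\kappa-1$. In section 3, we prove our main results. The theta rank lies between $\lceil\kappa/2\rceil$ and $\kappa-1$, with every value attained. The worst Lasserre rank over the formulations of $X$ with nonnegative coefficients equals $\kappa$. By contrast, the Sherali–Adams hierarchy can need linearly many rounds when $\kappa=2$ [14].

In section 4, we return to the original variables. Subsection 4.1 shows that the facet coefficients of *graphic* knapsack polytopes are arbitrarily complicated already for $\kappa=3$. Subsection 4.2 shows that the largest number of facets under $\kappa\leqslant k$ is $((1+o(1))k)^n$ when $k\to\infty$ and $k=o(n/\log^2n)$. For unrestricted 0/1 polytopes, Castillo and Ferroni [5] recently obtained almost factorially many facets.

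## 2. Solitary item polynomials

We assume throughout that the data are integers with $0<a_1\leqslant\cdots\leqslant a_n\leqslant b<\sum_{i\in N}a_i$. We identify sets with their incidence vectors and call the members of $X$ *feasible*. We write $[l]=\{1,\dots,l\}$, $\pi(S)=\sum_{i\in S}\pi_i$ and $x^U=\prod_{i\in U}x_i$.

Since $X$ is closed under taking subsets, Möbius inversion gives every function $f:X\to\mathbb R$ a unique expansion

$$f=\sum_{U\in X}c_U(f)\,x^U,\qquad c_U(f)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}f(W). \tag{2.1}$$

The *degree* of $f$ is the largest $|U|$ with $c_U(f)\neq0$.

**Definition 2.1** (Cover number). *The cover number $\kappa$ of $X$ is the largest cardinality of a minimal cover.*

Our assumptions give $\kappa\geqslant2$.

**Definition 2.2** (Completion). *For $S\in X$, let $\lambda(S)$ be the largest $l\geqslant0$ such that $S\cup[l]$ is feasible. The completion of $S$ is $\overline S=S\cup[\lambda(S)]$. A set is complete if it is the completion of a feasible set.*

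Grouping feasible sets by their completions gives an interval partition of a kind familiar from regular Boolean functions and shifted complexes [4, 19]. What we need from it is the degree bound in Proposition 2.5.

**Proposition 2.3.** *If $U\in X$ and $|U|\geqslant\kappa$, then $U\cup[\min U]$ is feasible.*

*Proof.* Otherwise this set contains a minimal cover $C$. Since $|C|\leqslant|U|$, we have $|C\setminus U|\leqslant|U\setminus C|$. No item of $C\setminus U$ is heavier than an item of $U$. Hence $a(C)\leqslant a(U)\leqslant b$, a contradiction. ∎

**Proposition 2.4.** *Let $T$ be complete and $l=\lambda(T)$. Then $[l]\subseteq T$ and $|T\setminus[l]|\leqslant\kappa-1$. Moreover, $\overline S=T$ if and only if $T\setminus[l]\subseteq S\subseteq T$.*

*Proof.* Let $\overline S=T$ and $l'=\lambda(S)$. Then $T=S\cup[l']$, and $T\cup[l'+1]=S\cup[l'+1]$ is a cover. Thus $l'=l$, which gives $[l]\subseteq T$ and $T\setminus[l]\subseteq S\subseteq T$. Conversely, these inclusions give $S\cup[l]=T$ and $S\cup[l+1]=T\cup[l+1]$, so $\overline S=T$. Finally, if $T\setminus[l]$ had at least $\kappa$ items, Proposition 2.3 would make $T\cup[l+1]$ feasible. ∎

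**Proposition 2.5.** *If $f(S)$ depends only on $\overline S$, then $f$ has degree at most $\kappa-1$.*

*Proof.* Let $U\in X$ with $|U|\geqslant\kappa$, and put $u=\min U$. For each $W\subseteq U\setminus\{u\}$, the set $W\cup[u]$ is feasible by Proposition 2.3. Hence $W$ and $W\cup\{u\}$ have the same completion. Their terms in (2.1) cancel, so $c_U(f)=0$. ∎

**Definition 2.6** (Solitary item polynomial). *The Solitary item polynomial $g_i$ of item $i$ is the function on $X$ that equals 1 if $i\in\overline S\setminus S$ and 0 otherwise. For a complete set $T$, the function $f_T$ equals 1 if $\overline S=T$ and 0 otherwise.*

**Theorem 2.7.** *The functions $g_i$ and $f_T$ have degree at most $\kappa-1$, and the following hold.*

(i) *The slack of every valid inequality for $K$ is, on $X$, a nonnegative combination of the functions $x_i$, $g_i$ and $f_T$.*

(ii) *Introduce a variable $y_U$ for each $U\in X$ with $|U|\leqslant\kappa-1$, where $y_\emptyset=1$ and $y_{\{i\}}=x_i$. Then $K$ is the projection onto $x$ of the solutions of*

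$$x_i\geqslant0,\quad \sum_U c_U(g_i)\,y_U\geqslant0\quad\forall i\in N,\qquad \sum_U c_U(f_T)\,y_U\geqslant0\quad\forall\text{ complete }T. \tag{2.2}$$

*This system has $O(n^{\kappa-1})$ variables and inequalities.*

*Proof.* Both $f_T$ and $g_i+x_i$ depend only on the completion, so Proposition 2.5 gives the degree bound.

(i) Let $\pi x\leqslant\pi_0$ be valid, and suppose first that $\pi\geqslant0$. Splitting the slack at $S$ into $\pi_0-\pi(\overline S)$ and $\pi(\overline S\setminus S)$ gives

$$\pi_0-\pi x=\sum_{T\text{ complete}}\big(\pi_0-\pi(T)\big)f_T+\sum_{i\in N}\pi_ig_i\qquad\text{on }X. \tag{2.3}$$

All multipliers are nonnegative. For general $\pi$, replacing the negative coefficients by zero preserves validity, because $X$ is closed under taking subsets. Apply (2.3) to the resulting inequality and add $|\pi_i|x_i$ for each negative $\pi_i$.

(ii) Each $x\in X$ satisfies (2.2) with $y_U=x^U$. Conversely, let $y$ satisfy (2.2). Applying the linear map $f\mapsto\sum_Uc_U(f)y_U$ to the combinations in (i) shows that $x$ satisfies every valid inequality. By Proposition 2.4, each complete set is the completion of a set of at most $\kappa-1$ items, which gives the size bound. ∎

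When $\kappa=2$, system (2.2) has no additional variables, and the $g_i$ give *Solitary item inequalities*.

**Corollary 2.8.** *Let $\kappa=2$ and $t=\lambda(\emptyset)$. Then $K$ is described by $x\geqslant0$, $\sum_{j>t}x_j\leqslant1$, and*

$$x_i+\sum_{j\neq i:\ a_i+a_j>b}x_j\leqslant1\qquad\forall i\in[t]. \tag{2.4}$$

*Proof.* The functions $g_i$ and $f_T$ are affine, so they are determined by their values at $\emptyset$ and the singletons. For $i>t$ we have $g_i=0$. For $i\leqslant t$ we have $g_i(\emptyset)=1$ and $g_i(\{i\})=0$. For $j\neq i$, we have $g_i(\{j\})=1$ exactly when $a_i+a_j\leqslant b$. This is immediate for $j<i$ and follows from Proposition 2.3 for $j>i$. Thus $g_i$ is the slack of (2.4). In the same way, the functions $f_T$ are $1-\sum_{j>t}x_j$ and the $x_j$ with $j>t$. ∎

This is the known description for threshold graphs; compare [7] and Theorem 3.8 in [3].

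**Example 2.9.** *The counterexample of [3] is $x_1+x_2+2x_3+4x_4+4x_5\leqslant5$, for which $\kappa=3$. Its complete sets are $\{1,2,3\}$, $\{1,4\}$, $\{2,4\}$, $\{1,5\}$ and $\{2,5\}$. We obtain*

$$g_1=1-x_1-x_2x_4-x_2x_5,\qquad g_2=(1-x_2)(1-x_4-x_5).$$

*The quadratic terms cancel in $g_1+g_2=2-x_1-x_2-x_4-x_5$. This is the slack of the one nontrivial facet that is not a Solitary item inequality.*

## 3. Sum-of-squares rank

All polynomials in this section are reduced using $x_i^2=x_i$. We repeatedly use the fact that

$$\sum_{W\subseteq R}(-1)^{|W|}p(W)=0\qquad\text{for every polynomial }p\text{ on }\mathbb B^R\text{ of degree less than }|R|. \tag{3.1}$$

**Definition 3.1** (Theta rank [11, 12]). *The theta rank $\mathrm{th}(X)$ is the least $d$ such that every affine function nonnegative on $X$ agrees on $X$ with a sum of squares of polynomials of degree at most $d$.*

Equivalently, it is the first level at which the theta body of $X$ equals $K$ [11].

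**Theorem 3.2.** *Every 0/1 knapsack set with cover number $\kappa\geqslant2$ satisfies*

$$\lceil\kappa/2\rceil\leqslant\mathrm{th}(X)\leqslant\kappa-1.$$

*Conversely, for all integers $\kappa\geqslant2$ and $d$ with $\lceil\kappa/2\rceil\leqslant d\leqslant\kappa-1$, some 0/1 knapsack set has cover number $\kappa$ and theta rank $d$.*

*Proof.* The functions in Theorem 2.7(i) are 0/1-valued, so each equals its own square. This proves the upper bound.

For the lower bound we use an argument of Grande and Sanyal [12, section 2.1]. Let $C$ be a minimal cover of cardinality $\kappa$. Suppose that $\kappa-1-x(C)$ agrees on $X$ with a sum of squares of polynomials of degree less than $\kappa/2$. The two sides agree at all proper subsets of $C$, and hence at $C$ by (3.1). But the left side is $-1$ there.

It remains to attain every value. This is immediate for $\kappa=2$. For $m>r\geqslant2$ and $s\geqslant0$, let

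$$X_{r,s,m}=\Big\{(x,z)\in\mathbb B^m\times\mathbb B^s:\ \sum_{i=1}^m x_i+(m-r)\sum_{j=1}^s z_j\leqslant r+(m-r)s\Big\}. \tag{3.2}$$

If $z\neq\mathbf 1$, every $x$ is feasible. If $z=\mathbf 1$, the constraint is $\sum_ix_i\leqslant r$. Hence $\kappa=s+r+1$. Put $q=\lceil(r+1)/2\rceil$, so that $q\geqslant2$ and $2q-2\leqslant r\leqslant 2q-1$.

**Claim 3.3.** $\mathrm{th}(X_{r,s,m})\leqslant s+q$.

*Proof.* Let $e=2q-1$, and consider the polynomial of degree $2q$

$$p(u)=u\Big(1-\prod_{j=1}^{e}(1-u/j)\Big).$$

It equals $u$ at $u=0,1,\dots,e$. The product is at least 1 for $u\leqslant0$. It is nonpositive for $u\geqslant e$, since $e$ is odd. For $u\in[i,i+1]$ with $i\in\{0,\dots,e-1\}$, its absolute value is at most $i!(e-i)!/e!\leqslant1$. Thus $p$ is nonnegative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $q$.

Substituting $u=r-\sum_ix_i$ represents this function on the slice $z=\mathbf 1$. Every affine function nonnegative on that slice is a nonnegative combination of $r-\sum_ix_i$ and the functions $x_i$ and $1-x_i$. The slice therefore has theta rank at most $q$. The other slices are cubes, which have theta rank 1. Now multiply the representation on each slice by the square of the indicator of that slice, and add. These indicators have degree $s$. □

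**Claim 3.4.** *For fixed $r,s$ and sufficiently large $m$, we have $\mathrm{th}(X_{r,s,m})\geqslant s+q$.*

*Proof.* For $s=0$ this is the lower bound already proved, so let $s\geqslant1$. Implied constants below depend only on $r$ and $s$. Suppose that the slack of (3.2) equals $\|H(x,z)\|^2$ on $X_{r,s,m}$, where $H$ is a vector of polynomials of degree at most $D=s+q-1$. Write

$$H(x,z)=\sum_{U\subseteq[m]}\gamma_U(z)\,x^U .$$

We first bound these coefficients on the slices that are cubes. Fix $\zeta\in\mathbb B^s\setminus\{\mathbf 1\}$. Then $\|H(x,\zeta)\|^2=O(m)$ for all $x\in\mathbb B^m$. For real $p$, expand

$$H(x,\zeta)=\sum_{|U|\leqslant D}\Phi_U(p)\prod_{i\in U}(x_i-p),\qquad \Phi_U(p)=\sum_{W\supseteq U}\gamma_W(\zeta)\,p^{|W|-|U|}.$$

Let $0<p<1$, and let the $x_i$ be independent Bernoulli variables with mean $p$. The products in this expansion are orthogonal, so

$$\sum_{|U|\leqslant D}\big(p(1-p)\big)^{|U|}\,\|\Phi_U(p)\|^2=\mathbb E\,\|H(x,\zeta)\|^2=O(m).$$

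Hence the vector $\Phi(p)=(\Phi_U(p))_U$ has norm $O(\sqrt m)$ at the $D+1$ points $p=j/(D+2)$, $j\in[D+1]$. It is a polynomial in $p$ of degree at most $D$. Lagrange interpolation at $p=0$ gives

$$\sum_U\|\gamma_U(\zeta)\|^2=\|\Phi(0)\|^2=O(m).$$

If $|U|\geqslant q$, then $\gamma_U$ has degree less than $s$. By (3.1), $\gamma_U(\mathbf 1)$ is a signed sum of the $\gamma_U(\zeta)$ with $\zeta\neq\mathbf 1$. Therefore

$$\sum_{|U|\geqslant q}\|\gamma_U(\mathbf 1)\|^2=O(m).$$

A uniformly random $(r+1)$-subset of $[m]$ contains a given set of at least two items with probability $O(m^{-2})$. Since $q\geqslant2$, some $(r+1)$-subset $R$ satisfies

$$\sum_{U\subseteq R,\ |U|\geqslant q}\|\gamma_U(\mathbf 1)\|^2=O(1/m).$$

Put $G(x)=\sum_{U\subseteq R,\,|U|<q}\gamma_U(\mathbf 1)x^U$. For each proper subset $W$ of $R$, we have $\|H(W,\mathbf 1)\|^2=r-|W|$ and $\|G(W)-H(W,\mathbf 1)\|=O(m^{-1/2})$. Thus the polynomial $\|G(x)\|^2-r+x(R)$ is $O(m^{-1/2})$ at every proper subset of $R$. Its degree is at most $2q-2\leqslant r$, so by (3.1) it is also $O(m^{-1/2})$ at $R$. But its value there is $\|G(R)\|^2+1\geqslant1$. This is a contradiction for large $m$. □

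By Claims 3.3 and 3.4, the theta rank for large $m$ is $s+q=\kappa-\lfloor(r+1)/2\rfloor$. Fix $\kappa\geqslant3$, let $r$ run from 2 to $\kappa-1$, and put $s=\kappa-r-1$. This gives every value from $\kappa-1$ down to $\lceil\kappa/2\rceil$. ∎

The upper bound extends to several constraints, with no relation between their orderings of the items.

**Corollary 3.5.** *Let $X_1,\dots,X_m\subseteq\mathbb B^n$ be 0/1 knapsack sets with cover numbers $\kappa_1,\dots,\kappa_m$, each with its own ordering of the items. Then*

$$\mathrm{th}(X_1\cap\cdots\cap X_m)\leqslant\sum_{j=1}^m(\kappa_j-1).$$

*Proof.* Let $Y$ be the intersection, and let $\ell$ be affine and nonnegative on $Y$. Choose a complete set $T_j$ of $X_j$ for each $j<m$. By Proposition 2.4, the points having these completions form a subcube $Q\subseteq X_1\cap\cdots\cap X_{m-1}$. The nonempty subcubes of this form are disjoint and cover $Y$. On $Y$, the indicator of $Q$ is $f_Q=\prod_{j<m}f_{T_j}$, of degree at most $\sum_{j<m}(\kappa_j-1)$.

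The function $\ell$ is nonnegative on $Q\cap X_m$. Adding a large multiple of the Hamming distance to $Q$ gives an affine function $\ell_Q$ that is nonnegative on $X_m$. We have $\ell=\sum_Qf_Q^2\,\ell_Q$ on $Y$. Apply Theorem 3.2 to each $\ell_Q$ on $X_m$. ∎

### 3.1. Lasserre rank

The Lasserre hierarchy depends on the formulation as well as on the set. A *packing formulation* of $X$ is a system $Ax\leqslant d$ with $A\geqslant0$ whose set of binary solutions is $X$. The knapsack inequality itself is an example. We number the levels as in [17].

**Definition 3.6** (Lasserre relaxation). *Level $t$ for a packing formulation consists of the points $(L(x_1),\dots,L(x_n))$, where $L$ is a linear functional on the multilinear polynomials of degree at most $2t+2$ such that:*

(i) *$L(1)=1$, and $L(h^2)\geqslant0$ whenever $\deg h\leqslant t+1$;*

(ii) *$L(gh^2)\geqslant0$ whenever $g$ is the slack of a constraint and $\deg h\leqslant t$.*

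These relaxations are nested, and all of them contain $K$.

**Theorem 3.7.** *Let $X$ be a 0/1 knapsack set with cover number $\kappa$. Level $\kappa$ equals $K$ for every packing formulation of $X$. For some packing formulation of $X$, level $\kappa-1$ is strictly larger than $K$.*

*Proof.* Let $L$ satisfy Definition 3.6 with $t=\kappa$. We first show, as in [14], that $L$ vanishes on the monomials of covers. A minimal cover $C$ violates some constraint $wx\leqslant\delta$ with $w\geqslant0$. By (ii),

$$0\leqslant L\big((\delta-wx)x^C\big)=\big(\delta-w(C)\big)L(x^C)-\sum_{j\notin C}w_jL(x^{C\cup\{j\}}).$$

All values of $L$ on the right are nonnegative by (i). Hence $L(x^C)=0$.

Now let $W\supseteq C$ with $|W|\leqslant2\kappa+2$. Choose $V$ with $C\subseteq V\subseteq W$ and $|V|=\min\{|W|,\kappa+1\}$. The Cauchy–Schwarz inequality for the positive semidefinite form in (i) gives $L(x^V)=L(x^Cx^V)=0$. A second application gives $L(x^W)=L(x^Vx^{W\setminus V})=0$.

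Let $\ell$ be the slack of a valid inequality. By Theorem 3.2, some polynomial $\ell-\sum_jh_j^2$ with $\deg h_j\leqslant\kappa-1$ vanishes on $X$. By the uniqueness of (2.1), all its monomials are indexed by covers. Thus $L(\ell)=\sum_jL(h_j^2)\geqslant0$, which proves the first statement.

For the second, we use barely violated constraints, as in [6, 15]. Put $\eta=1/(\kappa2^\kappa)$ and $\varepsilon=\eta/2^{\kappa+1}$. Take the formulation consisting of $x(C)\leqslant|C|-\varepsilon$ for all minimal covers $C$. Fix a minimal cover $C_0$ of cardinality $\kappa$. Let $L$ be expectation under the distribution that gives mass $\eta$ to each proper subset of $C_0$ and the remaining mass to $C_0$. Then $L(x(C_0))>\kappa-1$, so the resulting point lies outside $K$.

Condition (i) holds because $L$ is an expectation. Condition (ii) holds for every $C\neq C_0$, because the slack of that constraint is nonnegative on all subsets of $C_0$. Let $g$ be the slack for $C_0$, and let $\deg h\leqslant\kappa-1$. By (3.1) and Cauchy–Schwarz, $h(C_0)^2\leqslant2^\kappa\sum_{W\subsetneq C_0}h(W)^2$. Hence

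$$L(gh^2)\geqslant\frac\eta2\sum_{W\subsetneq C_0}h(W)^2-\varepsilon\,h(C_0)^2\geqslant0 .$$

So the point belongs to level $\kappa-1$. ∎

## 4. Graphic knapsack sets

We now examine what happens when the additional variables in (2.2) are projected out.

**Definition 4.1** (*Graphic* knapsack [3, 21]). *$X$ is graphic if, for some $t<n$, the set $[t]$ is feasible and $a_t+a_{t+1}>b$.*

Both constructions in this section use the following observation.

**Proposition 4.2.** *Take some items with positive integer weights, positive integers $\rho_1,\dots,\rho_p$, and an integer $R$ larger than all these numbers. Add one or more blocking items of weight $R$, and call all the items so far light. Let $N_1$ be the set of light items, put $b=a(N_1)+2R$, and add heavy items of weights $b-\rho_1,\dots,b-\rho_p$.*

*The resulting knapsack set is graphic. Its feasible sets are the subsets of $N_1$ and the sets consisting of one heavy item $j$ and light items of total weight at most $\rho_j$.*

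*Proof.* The set $N_1$ is feasible. Each heavy item weighs more than $b-R$, and $b-R\geqslant\max\{R,b/2\}$. It therefore outweighs every light item, and it forms a cover with any other heavy item or any blocking item. ∎

We call $\rho_j$ the *residual capacity* of heavy item $j$.

### 4.1. Graphic knapsack sets with cover number 3

By Theorem 3.2, every knapsack set with $\kappa=3$ has theta rank 2. Nevertheless, its facets can encode an arbitrary rational linear system. The following statement is modeled on the universality theorem of De Loera and Onn [8] for transportation polytopes. The *size* of an integer matrix will mean its number of rows and columns plus the total number of binary digits of its nonzero entries.

**Theorem 4.3.** *Let $M$ be an integer matrix of size $\sigma$ with $d$ columns, and let $\mathcal C=\{\xi\in\mathbb R^d:\xi\geqslant0,\ M\xi\geqslant0\}$. There is a graphic knapsack set with $\kappa=3$ and $O(\sigma)$ items, and a face $F$ of its polytope, such that*

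$$(\pi,\pi_0)\mapsto(\pi_1,\dots,\pi_d)$$

*maps the cone of valid inequalities that are tight on $F$ bijectively onto $\mathcal C$. In particular, the facets containing $F$ correspond bijectively to the extreme rays of $\mathcal C$.*

*Proof.* Write each row of $M\xi\geqslant0$ as a comparison between two combinations with nonnegative integer coefficients. Compute each side in new variables by repeated doubling and addition, and introduce a slack variable. Include a variable satisfying $\zeta+\zeta=\zeta$ to represent empty sums. All new variables are nonnegative on $\mathcal C$ and are determined by the original ones.

It therefore suffices to treat a cone in $\mathbb R^D$ given by $\xi\geqslant0$ and $E\geqslant1$ equations of the form $\xi_i+\xi_j=\xi_k$, where $D+E=O(\sigma)$. The three indices need not be distinct.

Put $L=D+E+1$. Take *small* items $1,\dots,L$ with $a_1=10$ and $a_l=9\cdot10^{l-1}$ for $l\geqslant2$. Then $a([l])=10^l$ for $l\geqslant1$. Say that a number $\delta\geqslant0$ has *type* $l$ if the sets of small items of weight at most $\delta$ are exactly the subsets of $[l]$. Thus:

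- the number 0 has type 0;
- every number in $[10^l,\,9\cdot10^l)$ has type $l$, for $0\leqslant l\leqslant L$;
- every number at least $10^L$ has type $L$.

For $0\leqslant i,j,k\leqslant h-2$, the *segment* $(h;i,j,k)$ is a sequence of seven steps of lengths

$$2\cdot10^{h-1},\quad10^i,\quad2\cdot10^{h-1},\quad10^j,\quad2\cdot10^{h-1},\quad10^k,\quad4\cdot10^{h-1}-10^i-10^j-10^k.$$

Its total length is $10^h$. The four odd-numbered steps have length at least $2\cdot10^{h-1}$ and type $h-1$.

For the $e$th equation $\xi_i+\xi_j=\xi_k$, put $h=D+1+e$ and take the two segments

$$(h;\,i,\,j,\,k-1)\qquad\text{and}\qquad(h;\,i-1,\,j-1,\,k).$$

Starting at 0, lay out all segments along the line, with one step of length $10^L$ between consecutive segments. Let $Z$ be the set of the $16E$ endpoints of steps.

**Claim 4.4.** *Let $z'<z$ belong to $Z$. If they are the ends of a segment $(h;i,j,k)$, then $z-z'$ has type $h$. Otherwise $z-z'$ has the same type as one of the steps between $z'$ and $z$.*

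*Proof.* The first statement is immediate. If the interval contains a step between segments, it has type $L$. Otherwise it is a proper part of one segment, so it omits the first or the last step. If it contains an odd-numbered step, its length lies in $[2\cdot10^{h-1},\,8\cdot10^{h-1}]$, and its type is $h-1$. If not, it is a single step. □

Let $W>\max Z+10^L$ be an integer. For each $z\in Z$, add a light item $u_z$ of weight $W+z$ and a heavy item $v_z$ of residual capacity $W+z$. Apply Proposition 4.2 with one blocking item $u^*$. There are $D+33E+2$ items. The feasible sets are:

(a) the subsets of $N_1$;

(b) an item $v_z$ together with any small items;

(c) items $v_z$ and $u_{z'}$ with $z'\leqslant z$, together with a subset of $[l]$, where $l$ is the type of $z-z'$.

Every other set contains an infeasible pair, a triple $\{v_z,u_{z'},u_{z''}\}$, or an infeasible triple consisting of $v_z$, $u_{z'}$ and a small item. For $z=\max Z$, the triples $\{v_z,u_{z'},u_{z''}\}$ are minimal covers. Hence $\kappa=3$.

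Let $F$ be the smallest face containing the following feasible sets:

- $N_1$, $N_1\setminus\{u^*\}$ and $N_1\setminus\{D+1\}$;
- $\{v_0\}\cup[L]$, and $\{v_z,u_z\}$ for all $z\in Z$;
- $\{v_z,u_{z'}\}\cup[l]$ whenever $z'<z$ are the ends of a step or a segment of type $l$.

Write $P_l=\pi([l])$, with $P_0=0$. Tightness of $\pi x\leqslant\pi_0$ at these sets is equivalent to

$$\pi_0=\pi(N_1),\qquad\pi_{u^*}=\pi_{D+1}=0,\qquad\pi_{u_0}=P_L,\qquad\pi_{v_z}=\pi_0-\pi_{u_z}\quad\forall z\in Z, \tag{4.1}$$

together with

$$\pi_{u_z}-\pi_{u_{z'}}=P_l\quad\text{for every step or segment }[z',z]\text{ of type }l. \tag{4.2}$$

Given (4.2) for the steps, its instances for the two segments of an equation say that

$$P_h=4P_{h-1}+P_i+P_j+P_{k-1}=4P_{h-1}+P_{i-1}+P_{j-1}+P_k. \tag{4.3}$$

The second equality is precisely $\pi_i+\pi_j=\pi_k$.

Suppose that the inequality is valid and tight on $F$. Its light coefficients are nonnegative, because it is tight at $N_1$ and valid at the subsets of $N_1$. By (4.3), the vector $(\pi_1,\dots,\pi_D)$ lies in our cone. This vector determines all $P_l$, by $\pi_{D+1}=0$ and (4.3). It then determines the whole inequality, by (4.1) and (4.2).

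Conversely, take a point of the cone and define $(\pi,\pi_0)$ by these equations. All light coefficients are nonnegative, since (4.3) gives $P_h\geqslant P_{h-1}$. This proves validity at the sets (a). Validity at (b) follows from $\pi_{u_z}\geqslant\pi_{u_0}=P_L$. Validity at (c) follows once $\pi_{u_z}-\pi_{u_{z'}}\geqslant P_l$. This holds with equality when $z=z'$ and when $z',z$ are the ends of a segment. In every other case, Claim 4.4 shows that the difference is a sum of nonnegative terms, one of which is $P_l$.

The map is therefore bijective. Since $K$ is full-dimensional, the extreme rays of the cone of valid inequalities tight on $F$ are given by the facets containing $F$. ∎

**Corollary 4.5.** *Among graphic knapsack polytopes with $\kappa=3$:*

(i) *every nonzero nonnegative rational vector occurs as the initial coefficients of a facet-defining inequality;*

(ii) *the number of facets can be $2^{\Omega(n)}$;*

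(iii) *the ratio of two positive coefficients of a facet can be $2^{\Omega(n)}$.*

*Proof.* Apply Theorem 4.3 to the ray spanned by the vector, to the cone $\{\xi\geqslant0:\xi_i\leqslant\xi_1\ \forall i\}$ with its $2^{d-1}$ extreme rays, and to the ray $\xi_2=2^j\xi_1$, respectively. ∎

### 4.2. Number of facets

Let $\phi(n,k)$ be the largest number of facets of a knapsack polytope with $n$ items and $\kappa\leqslant k$. The upper bound below adapts the volume argument for 0/1 polytopes (see [10]). The lower bound embeds the staircase triangulation of a product of simplices (see [9]).

**Theorem 4.6.** *For $k\geqslant2$ we have $\phi(n,k)\leqslant n+(\sqrt k+1)^{2n}$. For $k\geqslant4$ and $n\geqslant600k$, some graphic knapsack polytope with $n$ items and $\kappa\leqslant k$ has at least*

$$(k-2)^n\,e^{-O(\sqrt{kn}\,\log n)}$$

*facets, with an absolute implied constant. Hence $\phi(n,k)^{1/n}=(1+o(1))k$ when $k\to\infty$ and $k=o(n/\log^2n)$.*

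*Proof.* We treat the two bounds separately.

(i) *Upper bound.* Apart from the $n$ nonnegativity constraints, every facet has the form $\pi x\leqslant1$ with $\pi\geqslant0$. Fix its support $J$, and put $j=|J|$. If $S$ is tight, then so is $\overline S$, and the two sets agree on $J$. The tight sets span $\mathbb R^n$. We can therefore choose $j$ tight complete sets whose restrictions to $J$ are linearly independent. Together with the origin, these restrictions span a simplex $\Delta_\pi\subseteq\mathbb R^J$ of volume at least $1/j!$.

Distinct facets with support $J$ give simplices with disjoint interiors. Indeed, if $w$ is interior to $\Delta_\pi$ and $\pi'\neq\pi$, then $\pi'w<\pi w$, and this cannot also hold with the roles reversed. By Proposition 2.4, all these simplices lie in the convex set

$$B_j=\Big\{y+z\in\mathbb R^j:\ y\geqslant0,\ \sum_iy_i\leqslant k-1,\ 1\geqslant z_1\geqslant\cdots\geqslant z_j\geqslant0\Big\}.$$

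For $w\in B_j$ we may take the largest possible $z$, namely $z_i=\min\{1,w_1,\dots,w_i\}$. Let $I=\{i:w_i=z_i\}$. For $i\notin I$, the number $z_i$ is the last preceding coordinate of $w$ indexed by $I$, or 1 if there is none. For fixed $I$, the map $w\mapsto(w_I,(w-z)_{[j]\setminus I})$ is thus affine and preserves volume. Its image lies in a product of two simplices, of volumes $1/|I|!$ and $(k-1)^{j-|I|}/(j-|I|)!$. So the number of facets with support $J$ is at most

$$j!\,\mathrm{vol}(B_j)\leqslant\sum_{i=0}^j\binom ji^2(k-1)^{j-i}\leqslant\big(1+\sqrt{k-1}\big)^{2j}.$$

Summing over $J$ gives at most $(k+1+2\sqrt{k-1})^n\leqslant(\sqrt k+1)^{2n}$.

(ii) *Lower bound.* Put $r=k-2$, $m=\lceil\sqrt{n/r}\rceil$ and $T=rm$. Then $T\leqslant2\sqrt{nr}$ and $n\geqslant12T$. Define

$$c_t=(t+1)T,\qquad d_t=T+1-t,\qquad\Gamma=\{0,1,\dots,T\}\cup\{c_1,\dots,c_T\}.$$

Let $h$ be the increasing function on $\Gamma$ with $h(c)=c$ for $c\leqslant T$ and $h(c_t)=T+d_1+\cdots+d_t$.

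We arrange light items in *blocks*, each divided into *groups*, and give each item a *label*. A *transversal* consists of one item from each group of one block. There are two kinds of blocks.

- An *auxiliary block* has two groups of two items, with labels $\{0,p\}$ and $\{0,q\}$. We take one for each pair $(p,q)=(s,1)$ with $s\in[T-1]$, and one for each pair $(p,q)=(c_{t-1},d_t)$ with $t\in[T]$.
- A *main block* has $r$ groups. Group $g$ has items $(g,0),\dots,(g,m)$. The label of $(g,i)$ is $iT$, increased by $T$ if $g=1$. We take $B=\lfloor(n-10T)/(r(m+1))\rfloor$ main blocks.

Choose a rational number $\omega_G>1/(r+1)$ for each group $G$, with sum 1 in each block. We may do this so that no other nonnegative integer combination of the $\omega_G$ equals 1. Only finitely many combinations need to be considered. One that equals 1 for all such choices must be constant on each block, with constants summing to 1, and so it is a single block.

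Let $\Lambda$ be a sufficiently large common denominator. Give an item of group $G$ the weight $\Lambda\omega_G$ plus its label. For each $c\in\Gamma$, take a heavy item of residual capacity $\Lambda+c$. The heavy and auxiliary items number $10T-3$. Apply Proposition 4.2 with $R=2\Lambda$, adding blocking items until there are $n$ items. No heavy item fits with $r+1$ light items, so $\kappa\leqslant r+2=k$.

The feasible sets containing a heavy item form a face of $K$. On this face, the sum of the $\omega$-values of the selected light items is at most 1. Equality defines a smaller face. Its vertex set $Y$ consists of a heavy item $c$ together with a transversal whose labels sum to at most $c$. A polytope has at least as many facets as any of its faces, so it suffices to count facets of $\mathrm{conv}(Y)$.

Independently for each main block, choose an ordered partition $(A_1,\dots,A_r)$ of $[T]$ into sets of size $m$. Assign values to the items of the blocks as follows. An auxiliary item with label $w$ has value $h(w)$. The value of $(g,i)$ is the sum of $d_t$ over the $i$ smallest elements $t$ of $A_g$, increased by $T$ if $g=1$. Let $\ell$ be the linear function on $Y$ given by $h(c)$ minus the total value of the transversal.

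Every auxiliary transversal has value $h(c)$ for the smallest $c\in\Gamma$ with which it fits. A main transversal with $i_1+\cdots+i_r=t$ has label sum $c_t$. Since $d_1>\cdots>d_T$, its value is at most $h(c_t)$, with equality exactly when

$$i_g=|A_g\cap[t]|\qquad\forall g\in[r]. \tag{4.4}$$

Thus $\ell\geqslant0$ on $Y$. It is not identically zero, and its zero set determines the chosen partitions.

**Claim 4.7.** *The inequality $\ell\geqslant0$ defines a facet of $\mathrm{conv}(Y)$.*

*Proof.* Let $\ell'$ be an affine function that vanishes at the zeros of $\ell$ in $Y$. Each member of $Y$ has exactly one heavy item, so we can write $\ell'$ as $h'(c)$ minus a sum of item values. The four transversals of each auxiliary block give

$$h'(s+1)-h'(s)=h'(1)-h'(0),\qquad h'(c_t)-h'(c_{t-1})=h'(d_t)-h'(0).$$

Hence $h'=\mu h+\beta$ for some constants $\mu,\beta$. After subtracting $\mu\ell$ from $\ell'$, we may assume $h'=\beta$. All auxiliary transversals, and all transversals (4.4), then have value $\beta$.

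Passing from $t-1$ to $t$ in (4.4) replaces one item $(g,i-1)$ by $(g,i)$, and every such pair occurs. The values are therefore constant on each group of a main block. So every transversal has value $\beta$, and $\ell'=0$ on $Y$. Thus the original $\ell'$ was a multiple of $\ell$ on $Y$. □

We obtain at least $(T!/(m!)^r)^B$ facets. We have $T!/(m!)^r\geqslant r^{rm}/(e\sqrt m)^r$ and $n-12T\leqslant Br(m+1)\leqslant n$. The logarithm of the number of facets is therefore at least

$$(n-12T)\log r-\frac nm\log\big(er\sqrt m\big)=n\log r-O\big(\sqrt{nr}\,\log n\big).$$

This completes the proof. ∎
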